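# A Short Proof of the Complexity Guarantees for Self-tuned Regularized Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the federated problem of choosing, from the minimizers of a convex loss, one that is best for a second objective. Ebrahimi, Qiu, Cui and Yousefian bounded the communication complexity of regularized federated averaging for this problem. We give a short, self-contained proof of their bounds. One second-moment inequality controls both the client drift and the server step. Its only trajectory-dependent term cancels against a Bregman divergence. No gradient dissimilarity lemma or recursion over local steps is needed, and the convex and strongly convex cases are proved together. Two claims in the original statement are false as printed; we correct them and give a counterexample. The nonconvex rates follow as an application.

## 1 Introduction

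Suppose that each of $N$ clients has stochastic gradient access to two functions $f_i,h_i:\mathbb R^n\to\mathbb R$. The federated solution selection problem is

$$
\min_x\ f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in X_h^*:=\arg\min_y\ h(y),\qquad h:=\frac1N\sum_{i=1}^N h_i. \tag{1}
$$

The StR-FedAvg method of Ebrahimi, Qiu, Cui and Yousefian [1] applies federated averaging (FedAvg) [2] to $h+\eta f$. The stepsize and $\eta$ are chosen from the number of rounds. The main result of [1], stated there as Theorem 1 for strongly convex $f$ and Theorem 2 for convex $f$, bounds the number of rounds needed for accuracy $\epsilon$ at both levels (Table 1).

**Our contributions.** The proof in [1] first establishes two bounded gradient dissimilarity (BGD) lemmas. It then imports three lemmas from [3]: a perturbed strong convexity inequality, a one-round estimate, and a drift bound obtained by recursion over the local steps. Finally, it analyzes the two convexity regimes separately.

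We replace these five lemmas by one direct computation (Lemma 2) and a one-line bound on a constant (Lemma 1). Three things make this possible.

1. A client's displacement and the server's step are both sums of stochastic gradients, so one inequality bounds both.
2. We compare each gradient with the gradient at the regularized minimizer, rather than at the start of the round. The resulting bound contains neither the drift nor the objective gap. There is thus no recursion to solve, and heterogeneity matters only at one point.
3. The round is analyzed using convexity alone. Strong convexity enters afterwards, and only for the average $f$.

The only outside result we use, beyond elementary facts, is the textbook inequality (5). We obtain every case of the main result, subject to two necessary corrections (Remark 1).

*Table 1. Communication complexities, up to logarithms. The first row uses $a=\frac23$, $b=\frac13$, $p\ge2$, and $\eta p\ge2$ in the last column. The second uses $a=\frac12$, $b=\frac14$.*

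| $f$ | Upper bounds on $f$ and $h$ | Lower bound on $f$, $\kappa>1$ | All bounds, $\kappa=1$ |
|---|---|---|---|
| strongly convex | $\epsilon^{-3}$ | $\epsilon^{-3\kappa}$ | $\epsilon^{-1}$ |
| convex | $\epsilon^{-4}$ | $\epsilon^{-4\kappa}$ | $\epsilon^{-2}$ |

**Related work.** Measuring heterogeneity only at the optimum is established practice [4, 5]. These analyses, like [3], absorb the drift and the server step into the objective gap.

The cancellation we use instead comes from Mishchenko, Khaled and Richtárik [6, Lemma 2 and Theorems 2–3]. For random reshuffling on one machine, they bound the deviation within an epoch by Bregman divergences, which the three-point identity [7] then absorbs. Dai and Yan [8, Lemma 3] retain the corresponding term in their analysis of SCAFFOLD and FedDyn, but still estimate the SCAFFOLD drift step by step. Both works also allow strong convexity of the average alone. What we add is inequality (6), which lets this cancellation handle gradient noise, client sampling and the server stepsize at once.

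Assigning trajectories to unsampled clients is a standard device; see [9]. The passage from $h+\eta f$ to the two levels (Proposition 2) is a condensed form of the argument in [1], and its lower bound is of the kind used in [10]. Sharper estimates of the regularization error appear in [11].

**Notation.** We write $\Pi$ for the Euclidean projection onto $X_h^*$, and $d(x):=\|x-\Pi[x]\|$. The optimal values in (1) are $f^*$ and $h^*$. The set $X_h^*$ is *$\alpha$-weak sharp of order $\kappa\ge1$*, with $\alpha>0$, if $h(x)-h^*\ge\alpha\,d(x)^\kappa$ for all $x$. We put $f_{\eta,i}:=h_i+\eta f_i$ and $f_\eta:=h+\eta f$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 The algorithms

Both methods are from [1].

### 2.1 Strongly convex and convex settings: StR-FedAvg

Fix $\eta>0$, a local stepsize $\gamma_\ell>0$, a global stepsize $\gamma_g\ge1$ and a number $K\ge1$ of local steps. Let $\tilde\gamma:=K\gamma_g\gamma_\ell$.

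**Algorithm 1.** Starting from $\bar x^0$, perform $R$ rounds. Round $r$ maps $x=\bar x^{r-1}$ to $x^+=\bar x^r$ as follows.

1. Draw a uniformly random set $\mathcal S$ of $S$ clients.
2. Each $i\in\mathcal S$ sets $y_{i,0}=x$ and $y_{i,k+1}=y_{i,k}-\gamma_\ell g_{i,k}$ for $0\le k<K$. Here $g_{i,k}$ is a stochastic gradient of $h_i$ at $y_{i,k}$, plus $\eta$ times one of $f_i$.
3. The server sets
$$x^+=x+\frac{\gamma_g}{S}\sum_{i\in\mathcal S}(y_{i,K}-x)=x-\frac{\tilde\gamma}{SK}\sum_{i\in\mathcal S}\sum_{k<K}g_{i,k}.$$

With $\mu_f\ge0$ the strong convexity parameter of $f$, the output is

$$
\hat x:=\frac{\sum_{r=1}^R\theta^r\bar x^{r-1}}{\sum_{r=1}^R\theta^r},\qquad\theta:=\Big(1-\frac{\eta\mu_f\tilde\gamma}2\Big)^{-1}.
$$

### 2.2 Nonconvex setting: IPIR-FedAvg

Here $f$ is known globally. For $\lambda>0$, one seeks a stationary point of $F_\lambda:=f+d^2/(2\lambda)$. This normalization gives the gradient used in [1], namely $\nabla F_\lambda(y)=\nabla f(y)+(y-\Pi[y])/\lambda$.

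**Algorithm 2.** Starting from $y^1$, repeat for $t=1,\dots,T$:

1. Run Algorithm 1 from $\bar x^0$ for $t$ rounds, with parameters $\eta_t,\tilde\gamma_t$ and every $f_i$ replaced by $\frac12\|\cdot-y^t\|^2$. Its output $\hat x^t$ approximates $\Pi[y^t]$.
2. Set $y^{t+1}=y^t-\gamma\big(\nabla f(y^t)+(y^t-\hat x^t)/\lambda\big)$.

## 3 Main results

### 3.1 Strongly convex and convex cases

**Assumption 1.** Every $f_i$ is convex and $L_f$-smooth, every $h_i$ is convex and $L_h$-smooth, and all are bounded below. The average $f$ is $\mu_f$-strongly convex, with $\mu_f\ge0$. Problem (1) has a solution $x^*$, and $f_\eta$ has a minimizer $x_\eta^*$.

The constants in [1] also presuppose these lower bounds and minimizers.

**Assumption 2.** The stochastic gradients of $f_i$ and $h_i$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_h^2$. All samples and client sets are drawn independently.

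Fix any $\hat\eta\ge\eta$, for example the largest value in the schedule for $\eta$. Put $L:=L_h+\hat\eta L_f$ and $\sigma^2:=\sigma_h^2+\hat\eta^2\sigma_f^2$. Our stepsize condition is

$$
\tilde\gamma L\le\tfrac25. \tag{2}
$$

Let $G$ be any constant with

$$
\frac1N\sum_i\|\nabla f_{\eta,i}(x_\eta^*)\|^2\le G^2. \tag{3}
$$

The next lemma shows that one $G$ serves for all $\eta\le\hat\eta$.

**Lemma 1.** *Under Assumption 1, let $\Delta_h:=h^*-\frac1N\sum_i\inf h_i$ and $\Delta_f:=f^*-\frac1N\sum_i\inf f_i$. Then (3) holds with $G^2=2L(\Delta_h+\hat\eta\Delta_f)$.*

The remaining constants are

$$
W:=L\Big(\frac{\sigma^2}K+G^2\Big),\qquad Y:=\frac{2\sigma^2}K+4\Big(1-\frac SN\Big)G^2,\qquad M:=f^*-\inf f,
$$

$$
Q:=\|\bar x^0-x_\eta^*\|,\qquad\tilde Q^2:=\max\big\{0,\ Q^2-\mathbb E\|\bar x^R-x_\eta^*\|^2\big\}.
$$

As in [1], $Q$ depends on $\eta$. From $f_\eta(x_\eta^*)\le f_\eta(x^*)$ and $h(x_\eta^*)\ge h^*$ we get

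$$
f(x_\eta^*)\le f^*. \tag{4}
$$

So $Q$ is bounded uniformly in $\eta$ whenever $f$ has bounded sublevel sets.

We measure the errors

$$
e_f:=\mathbb Ef(\hat x)-f^*,\qquad e_h:=\mathbb Eh(\hat x)-h^*\ge0,\qquad e_x:=\mathbb E\|\hat x-x^*\|^2 .
$$

Let $R_f^{up}$, $R_f^{lo}$, $R_h^{up}$ and $R_x^{up}$ denote thresholds beyond which every $R$ satisfying the hypotheses gives $e_f\le\epsilon$, $e_f\ge-\epsilon$, $e_h\le\epsilon$ and $e_x\le\epsilon$, respectively. If $\nabla f(x^*)=0$, then $e_f\ge0$ and the claims about $R_f^{lo}$ are trivial.

**Theorem 1 (strongly convex outer level).** *Let Assumptions 1 and 2 and condition (2) hold, with $\mu_f>0$. Let $p\ge1$.*

*[Case i] Let $\tilde\gamma=(\mu_fR)^{-a}$ and $\eta=p\ln(R)(\mu_fR)^{-b}$, where $0<b<a$, $a+b\le1$ and $R\ge\max\{4,1/\mu_f\}$. Then*

$$
R_f^{up}=\mathcal O\left(\Big(\frac{\mu_fQ^2}{\epsilon}\Big)^{\frac2p}+\frac1{\mu_f}\Big(\frac{W}{p\gamma_g^2\epsilon}\Big)^{\frac1{2a-b}}+\frac1{\mu_f}\Big(\frac{Y}{pS\epsilon}\Big)^{\frac1{a-b}}\right),
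$$

$$
R_h^{up}=\tilde{\mathcal O}\left(\Big(\frac{p\mu_f^{1-b}Q^2}{\epsilon}\Big)^{\frac2{bp}}+\frac1{\mu_f}\Big(\frac{W}{\gamma_g^2\epsilon}\Big)^{\frac1{2a}}+\frac1{\mu_f}\Big(\frac{Y}{S\epsilon}\Big)^{\frac1a}+\frac1{\mu_f}\Big(\frac{pM}{\epsilon}\Big)^{\frac1b}\right).
$$

*[Case ii] If, in addition, $X_h^*$ is $\alpha$-weak sharp of order $\kappa>1$, then $R_f^{lo}$ obeys the bound for $R_h^{up}$ with $\epsilon$ replaced by $\alpha\epsilon^\kappa/\|\nabla f(x^*)\|^\kappa$.*

*[Case iii] Let $X_h^*$ be $\alpha$-weak sharp of order $1$. Fix $\eta$ with $2\eta\|\nabla f(x^*)\|\le\alpha$, and let $\tilde\gamma=p\ln(R)/(\mu_fR)$, where $R^{\eta p}\ge4$. Then*

$$
R_h^{up}=\tilde{\mathcal O}\left(\Big(\frac{\eta\mu_fQ^2}{\epsilon}\Big)^{\frac2{\eta p}}+\frac p{\mu_f}\Big(\frac{W}{\gamma_g^2\epsilon}\Big)^{\frac12}+\frac{pY}{\mu_fS\epsilon}\right).
$$

*The same bound holds for $R_f^{up}$, $R_f^{lo}$ and $R_x^{up}$ with $\epsilon$ replaced by $\eta\epsilon$, $\alpha\epsilon/\|\nabla f(x^*)\|$ and $\eta\mu_f\epsilon$, respectively.*

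**Theorem 2 (convex outer level).** *Let Assumptions 1 and 2 and condition (2) hold, with $\mu_f=0$ and $\tilde\gamma=R^{-a}$. Each bound below holds whenever its exponents are positive and finite.*

*[Case i] For $\eta=R^{-b}$ with $b>0$,*

$$
R_f^{up}=\mathcal O\left(\Big(\frac{\tilde Q^2}\epsilon\Big)^{\frac1{1-a-b}}+\Big(\frac W{\gamma_g^2\epsilon}\Big)^{\frac1{2a-b}}+\Big(\frac Y{S\epsilon}\Big)^{\frac1{a-b}}\right),
$$

$$
R_h^{up}=\mathcal O\left(\Big(\frac{\tilde Q^2}\epsilon\Big)^{\frac1{1-a}}+\Big(\frac W{\gamma_g^2\epsilon}\Big)^{\frac1{2a}}+\Big(\frac Y{S\epsilon}\Big)^{\frac1a}+\Big(\frac M\epsilon\Big)^{\frac1b}\right).
$$

*[Case ii] If, in addition, $X_h^*$ is $\alpha$-weak sharp of order $\kappa>1$, then $R_f^{lo}$ obeys the bound for $R_h^{up}$ with $\epsilon$ replaced by $\alpha\epsilon^\kappa/\|\nabla f(x^*)\|^\kappa$.*

*[Case iii] Let $X_h^*$ be $\alpha$-weak sharp of order $1$, and fix $\eta$ with $2\eta\|\nabla f(x^*)\|\le\alpha$. Then the bound for $R_h^{up}$ holds without its last term. This shorter bound also holds for $R_f^{up}$ and $R_f^{lo}$ with $\epsilon$ replaced by $\eta\epsilon$ and $\alpha\epsilon/\|\nabla f(x^*)\|$, respectively.*

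**Remark 1 (two corrections).** Theorem 1 of [1] allows $a+b>1$ in Case i, although its proof uses $a+b=1$. In Case iii it has the exponent $2/p$ for every admissible $\eta$. The Appendix shows that both claims are false. For $\eta\ge1$, our exponent $2/(\eta p)$ is at least as good as the printed one. For $\eta<1$, using $p/\eta$ in place of $p$ in the stepsize restores the printed order.

**Remark 2 (hypotheses and constants).** The other differences from [1] do not weaken the result.

- *Stepsize.* The condition in [1] implies $\tilde\gamma L^2\le\frac1{16}$, and hence $\tilde\gamma L\le\frac14$ once $\tilde\gamma\le1$. All our lower bounds on $R$ are independent of $\epsilon$.
- *Heterogeneity.* Any $G$ satisfying the BGD inequality of [1] satisfies (3), by evaluating that inequality at $x_\eta^*$. The value in Lemma 1 is also at most a constant multiple of $L_h\Delta_h+L_f\Delta_f$, and hence of the explicit $G^2$ in [1]. For the same $G$, our $Y$ equals that of [1] and our $W$ is 18 times smaller.
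- *Asymptotic notation.* The factors $\ln R$ behind our $\tilde{\mathcal O}$ also occur in the error bounds of [1], whose $\mathcal O$ omits them. That paper also places $p$, $\alpha$ and $\|\nabla f(x^*)\|$ differently relative to the roots, which changes only constant factors.

### 3.2 Nonconvex case

**Theorem 3.** *Let the $h_i$ and their stochastic gradients be as in Assumptions 1 and 2, and let $X_h^*\neq\emptyset$ be $\alpha$-weak sharp of order $\kappa$. Let $f$ be $L_f$-smooth, $\inf F_\lambda>-\infty$ and $0<\gamma\le(L_f+1/\lambda)^{-1}$. For $T\ge2$, draw $T^*$ independently and uniformly from $\{1,\dots,T\}$, and put*

$$
U_t:=1+\|\bar x^0-\Pi[y^t]\|^2+d(y^t)^2,\qquad C_T:=\max_{t\le T}\mathbb EU_t .
$$

*[Case i] If $\kappa>1$, $\tilde\gamma_t=t^{-7/12}$ and $\eta_t=2\ln(t)\,t^{-5/12}$, then*

$$
\mathbb E\|\nabla F_\lambda(y^{T^*})\|^2=\mathcal O\Big(\frac{C_T}{T^{1/6}\ln T}+C_T\,\eta_T^{1/\kappa}\Big),\qquad\mathbb E\,d(\hat x^T)=\mathcal O\big((C_T\eta_T)^{1/\kappa}\big).
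$$

*[Case ii] If $\kappa=1$, $\eta_t=\eta$ and $\tilde\gamma_t=p\ln(t)/t$ with $\eta p\ge2$, then $\mathbb E\|\nabla F_\lambda(y^{T^*})\|^2=\mathcal O(C_T\ln^2(T)/T)$ and $d(\hat x^T)=0$.*

**Remark 3.** This recovers the orders in $T$ of [1, Theorem 3]; we do not track its numerical constants. The bounds there contain quantities that depend on the $t$-th projection problem, and $C_T$ makes that dependence explicit. In Case ii, [1] takes $p=2$ for every $\eta$. The condition $\eta p\ge2$ reflects the second correction in Remark 1.

## 4 Convergence analysis

### 4.1 Strongly convex and convex cases

Throughout this subsection, Assumptions 1 and 2 and condition (2) hold. Write $z:=x_\eta^*$ and $c_i:=\nabla f_{\eta,i}(z)$, so that $\sum_ic_i=0$. Let

$$
B_i(u,v):=f_{\eta,i}(u)-f_{\eta,i}(v)-\nabla f_{\eta,i}(v)^\top(u-v).
$$

Since $f_{\eta,i}$ is convex and $L$-smooth, for all $u,v$ we have [12, Theorem 2.1.5]

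$$
\frac1{2L}\|\nabla f_{\eta,i}(u)-\nabla f_{\eta,i}(v)\|^2\le B_i(u,v)\le\frac L2\|u-v\|^2. \tag{5}
$$

*Proof of Lemma 1.* The upper bound in (5), at $v=z$ and $u=z-c_i/L$, gives $\|c_i\|^2\le2L\big(f_{\eta,i}(z)-\inf h_i-\eta\inf f_i\big)$. Average over $i$ and use $f_\eta(z)\le h^*+\eta f^*$. ∎

The next lemma contains all of the federated part of the analysis. Put

$$
\nu:=\frac{\tilde\gamma Y}S+\frac{\tilde\gamma^2W}{\gamma_g^2}.
$$

**Lemma 2 (one round).** *A round started at any point $x$ satisfies*

$$
\mathbb E\|x^+-z\|^2\le\|x-z\|^2-2\tilde\gamma\big(f_\eta(x)-f_\eta(z)\big)+\tilde\gamma\nu .
$$

*Proof.* Let all $N$ clients perform their local steps, and draw $\mathcal S$ independently afterwards. This does not change the law of $x^+$. All second moments are finite, because the gradients are Lipschitz and the noise has finite variance. Write $\operatorname{avg}$ for the average over $1\le i\le N$ and $0\le k<K$, and set

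$$
D_{i,k}:=\mathbb EB_i(z,y_{i,k})\ge0,\qquad D:=\operatorname{avg}D_{i,k}.
$$

*Step 1: a sum of gradients.* Decompose $g_{i,k}=(c_i+w_{i,k})+u_{i,k}$, where

$$
w_{i,k}:=g_{i,k}-\nabla f_{\eta,i}(y_{i,k}),\qquad u_{i,k}:=\nabla f_{\eta,i}(y_{i,k})-c_i .
$$

In lexicographic order the $w_{i,k}$ are martingale differences. They are therefore centered and orthogonal, and $\mathbb E\|w_{i,k}\|^2\le\sigma^2$. By (5), $\mathbb E\|u_{i,k}\|^2\le2LD_{i,k}$. Apply $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$, and then Cauchy–Schwarz to the sum of the $u_{i,k}$. For any fixed set $I$ of pairs $(i,k)$, this gives

$$
\mathbb E\Big\|\sum_{(i,k)\in I}g_{i,k}\Big\|^2\le2\Big\|\sum_{(i,k)\in I}c_i\Big\|^2+2|I|\sigma^2+4L|I|\sum_{(i,k)\in I}D_{i,k}. \tag{6}
$$

*Step 2: two choices of $I$.* With $I=\{i\}\times\{0,\dots,k-1\}$, inequality (6) gives

$$
\mathbb E\|y_{i,k}-x\|^2\le2k\gamma_\ell^2\Big(K\|c_i\|^2+\sigma^2+2L\sum_{j<K}D_{i,j}\Big).
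$$

The mean of $2k$ over $0\le k<K$ is less than $K$, and $K\gamma_\ell=\tilde\gamma/\gamma_g\le\tilde\gamma$. Hence

$$
L\operatorname{avg}\mathbb E\|y_{i,k}-x\|^2\le\frac{\tilde\gamma^2W}{\gamma_g^2}+2\tilde\gamma^2L^2D. \tag{7}
$$

Next, $\sum_ic_i=0$ implies $\sum_{i\ne j}c_i^\top c_j=-\sum_i\|c_i\|^2$. So for $N\ge2$,

$$
\mathbb E\Big\|\sum_{i\in\mathcal S}c_i\Big\|^2=\Big(\frac SN-\frac{S(S-1)}{N(N-1)}\Big)\sum_i\|c_i\|^2\le S\,\frac{N-S}{N-1}\,G^2\le2S\Big(1-\frac SN\Big)G^2 .
$$

For $N=1$ the first and last expressions both vanish. Now apply (6) conditionally on $\mathcal S$, with $I=\mathcal S\times\{0,\dots,K-1\}$. Since $|I|=SK$ and $\mathbb E\sum_ID_{i,k}=SKD$, we obtain

$$
\mathbb E\|x^+-x\|^2\le\frac{\tilde\gamma^2Y}S+4\tilde\gamma^2LD. \tag{8}
$$

*Step 3: cancellation.* The definition of $B_i$ gives the identity

$$
\nabla f_{\eta,i}(y)^\top(x-z)=f_{\eta,i}(x)-f_{\eta,i}(z)+B_i(z,y)-B_i(x,y).
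$$

Also $\mathbb E[x^+-x]=-\tilde\gamma\operatorname{avg}\mathbb E\nabla f_{\eta,i}(y_{i,k})$. Expand the square, use the identity at $y=y_{i,k}$, and bound $B_i(x,y_{i,k})$ from above by (5):

$$
\begin{aligned}
\mathbb E\|x^+-z\|^2\le{}&\|x-z\|^2-2\tilde\gamma\big(f_\eta(x)-f_\eta(z)\big)\\
&-2\tilde\gamma D+\tilde\gamma L\operatorname{avg}\mathbb E\|y_{i,k}-x\|^2+\mathbb E\|x^+-x\|^2 .
\end{aligned}
$$

By (7) and (8), the second line is at most $\tilde\gamma\nu-2\tilde\gamma D\,(1-2\tilde\gamma L-\tilde\gamma^2L^2)$. By (2), the last factor is at least $1-\frac45-\frac4{25}>0$. ∎

We now sum over the rounds, for both regimes at once.

**Proposition 1.** *We have $\mathbb Ef_\eta(\hat x)-f_\eta(z)\le\mathrm{Err}:=A+\nu$, where*

$$
A:=\frac{Q^2-\theta^R\,\mathbb E\|\bar x^R-z\|^2}{\tilde\gamma\sum_{r=1}^R\theta^r}.
$$

*If $\mu_f=0$, then $A\le\tilde Q^2/(\tilde\gamma R)$. If $s:=\eta\mu_f\tilde\gamma R/2\ge\ln2$, then $A\le\eta\mu_fQ^2e^{-s}$.*

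*Proof.* Since $\eta\mu_f\le L$, condition (2) ensures $\theta\ge1$. Put $q_r:=\mathbb E\|\bar x^r-z\|^2$ and $\delta_r:=\mathbb Ef_\eta(\bar x^r)-f_\eta(z)$. The point $z$ minimizes the $\eta\mu_f$-strongly convex function $f_\eta$, so $\delta_r\ge\frac{\eta\mu_f}2q_r$. Applying this to half of the gap term in Lemma 2 gives

$$
\tilde\gamma\delta_{r-1}\le\theta^{-1}q_{r-1}-q_r+\tilde\gamma\nu .
$$

Multiply by $\theta^r$ and sum over $r=1,\dots,R$. The $q$-terms telescope, and Jensen's inequality yields the first claim.

If $\mu_f=0$, then $\theta=1$. If $s\ge\ln2$, then $\theta^R\ge e^s\ge2$, and so $\tilde\gamma\sum_r\theta^r=2(\theta^R-1)/(\eta\mu_f)\ge e^s/(\eta\mu_f)$. ∎

It remains to separate the two levels.

**Proposition 2.**

*(i) $e_f\le\mathrm{Err}/\eta$ and $e_h\le\mathrm{Err}+\eta M$.*

*(ii) If $X_h^*$ is $\alpha$-weak sharp of order $\kappa\ge1$, then $\mathbb E\,d(\hat x)\le(e_h/\alpha)^{1/\kappa}$ and*
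$$e_f\ge\frac{\mu_f}2e_x-\|\nabla f(x^*)\|\,(e_h/\alpha)^{1/\kappa}.$$

*(iii) If moreover $\kappa=1$ and $2\eta\|\nabla f(x^*)\|\le\alpha$, then $e_h+\eta\mu_fe_x\le2\,\mathrm{Err}$.*

*Proof.* Since $f_\eta(z)\le h^*+\eta f^*$, Proposition 1 gives

$$
e_h+\eta e_f\le\mathrm{Err}. \tag{9}
$$

Part (i) follows from $e_h\ge0$ and $e_f\ge-M$.

The first claim of (ii) follows from weak sharpness and Jensen's inequality. Optimality of $x^*$ on the convex set $X_h^*$ gives $\nabla f(x^*)^\top(\Pi[\hat x]-x^*)\ge0$. Therefore

$$
f(\hat x)-f^*-\frac{\mu_f}2\|\hat x-x^*\|^2\ge\nabla f(x^*)^\top(\hat x-x^*)\ge-\|\nabla f(x^*)\|\,d(\hat x),
$$

and taking expectations proves the second claim.

In (iii), part (ii) gives $\eta e_f\ge\frac12(\eta\mu_fe_x-e_h)$. Insert this into (9). ∎

*Proof of Theorem 1.* In Case i, $s=\frac p2(\mu_fR)^{1-a-b}\ln R\ge\frac p2\ln R\ge\ln2$. Propositions 1 and 2(i) give

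$$
e_f\le\frac{\mu_fQ^2}{R^{p/2}}+\frac1{p\ln R}\left(\frac{W}{\gamma_g^2(\mu_fR)^{2a-b}}+\frac{Y}{S(\mu_fR)^{a-b}}\right),
$$

$$
e_h\le\frac{p\mu_f^{1-b}Q^2\ln R}{R^{b+p/2}}+\frac{W}{\gamma_g^2(\mu_fR)^{2a}}+\frac{Y}{S(\mu_fR)^a}+\frac{pM\ln R}{(\mu_fR)^b}.
$$

Require each term to be at most $\epsilon/4$, and use $\ln R\ge1$ and $b+p/2\ge bp/2$. This gives Case i.

By Proposition 2(ii), $e_f\ge-\epsilon$ as soon as $e_h\le\alpha\epsilon^\kappa/\|\nabla f(x^*)\|^\kappa$. This gives Case ii.

In Case iii, $s=\frac{\eta p}2\ln R\ge\ln2$, so

$$
\mathrm{Err}\le\frac{\eta\mu_fQ^2}{R^{\eta p/2}}+\frac W{\gamma_g^2}\Big(\frac{p\ln R}{\mu_fR}\Big)^2+\frac YS\cdot\frac{p\ln R}{\mu_fR}.
$$

The stated number of rounds makes this at most $\epsilon/2$. The four claims follow, since Proposition 2 gives

$$
e_h\le2\,\mathrm{Err},\qquad-\frac{2\|\nabla f(x^*)\|}\alpha\,\mathrm{Err}\le e_f\le\frac{\mathrm{Err}}\eta,\qquad\eta\mu_fe_x\le2\,\mathrm{Err}. \tag{10}
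$$

∎

*Proof of Theorem 2.* Proposition 1 gives

$$
\mathrm{Err}\le\frac{\tilde Q^2}{R^{1-a}}+\frac W{\gamma_g^2R^{2a}}+\frac Y{SR^a}.
$$

In Case i, use $e_f\le R^b\,\mathrm{Err}$ and $e_h\le\mathrm{Err}+MR^{-b}$, and make each term at most $\epsilon/4$. As before, Case ii follows from Proposition 2(ii), and Case iii from (10). ∎

### 4.2 Nonconvex case

*Proof of Theorem 3.* The map $y\mapsto y-\Pi[y]$ is nonexpansive, so $F_\lambda$ is $(1/\gamma)$-smooth. For any $y$ and $v$,

$$
F_\lambda(y-\gamma v)-F_\lambda(y)\le-\gamma\nabla F_\lambda(y)^\top v+\frac\gamma2\|v\|^2=\frac\gamma2\|v-\nabla F_\lambda(y)\|^2-\frac\gamma2\|\nabla F_\lambda(y)\|^2 .
$$

Summing along Algorithm 2 gives

$$
\mathbb E\|\nabla F_\lambda(y^{T^*})\|^2\le\frac{2(F_\lambda(y^1)-\inf F_\lambda)}{\gamma T}+\frac1{\lambda^2T}\sum_{t=1}^T\mathbb E\|\hat x^t-\Pi[y^t]\|^2. \tag{11}
$$

Take $\hat\eta=\sup_t\eta_t$. Only finitely many calls to Algorithm 1 have $t=1$ or violate (2). Whatever average of their iterates they return, its second moment is finite and independent of $T$. These calls contribute $\mathcal O(1/T)$ to (11).

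For any other $t$, condition on $y^t$. The projection problem has solution $\Pi[y^t]$ and strong convexity parameter $1$. Its outer gradient at the solution has norm $d(y^t)$, and $M=\Delta_f=d(y^t)^2/2$. By (4), $\|x_\eta^*-y^t\|\le d(y^t)$, so $Q\le\|\bar x^0-\Pi[y^t]\|+2d(y^t)$. With Lemma 1, it follows that $Q^2$, $M$, $W$ and $Y$ are all $\mathcal O(U_t)$.

In both cases $s\ge\ln t$ and $\tilde\gamma_t=\mathcal O(\eta_t)$. Propositions 1 and 2 therefore give

$$
\mathrm{Err}=\mathcal O\big(U_t(\eta_t/t+\tilde\gamma_t)\big),\qquad e_h=\mathcal O(U_t\eta_t),\qquad e_x\le\frac{2\,\mathrm{Err}}{\eta_t}+2d(y^t)\Big(\frac{e_h}\alpha\Big)^{1/\kappa}.
$$

If $\kappa\ge2$, the last term is $\mathcal O(U_t\eta_t^{1/\kappa})$, because $U_t^{1/2+1/\kappa}\le U_t$.

If $\kappa<2$, the last term vanishes. Indeed, $\alpha d^\kappa\le h-h^*\le\frac{L_h}2d^2$ excludes small positive values of the continuous function $d$. Since $d$ vanishes on $X_h^*$, it vanishes everywhere, and $e_h=0$.

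Thus the $t$-th summand in (11) is $\mathcal O\big(C_T(t^{-1/6}/\ln t+\eta_t^{1/\kappa})\big)$ in Case i, and $\mathcal O(C_T\ln(t)/t)$ in Case ii. Summing proves the stationarity bounds. The feasibility bounds follow from Proposition 2(ii) and Jensen's inequality in Case i, and from $d\equiv0$ in Case ii. ∎

## 5 Concluding remarks

The guarantees for StR-FedAvg rest on inequality (6), applied once to the clients and once to the server. After the Bregman terms cancel, a communication round obeys the same kind of inequality as one stochastic gradient step. The convexity regimes and tuning rules then differ only in the values substituted into Proposition 1.

## Appendix: A counterexample to the two printed claims

Take $n=N=S=K=\gamma_g=1$, $h\equiv0$, $f(x)=x^2/2$, exact gradients and $\bar x^0=1$. Then $\mu_f=Q=1$ and $G=M=W=Y=0$. The set $X_h^*=\mathbb R$ is weak sharp of order $1$ for every $\alpha$, so every $\eta>0$ is admissible in Case iii. In Cases i and iii, Theorem 1 of [1] asserts $R_f^{up}=\mathcal O(\epsilon^{-2/p})$.

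The iterates are $\bar x^r=(1-\tilde\gamma\eta)^r$. For large $R$ we have $0<\tilde\gamma\eta<1$, so every convex combination of $\bar x^0,\dots,\bar x^R$ has

$$
e_f\ge\tfrac12(1-\tilde\gamma\eta)^{2R}.
$$

In Case i with $a+b>1$, we have $\tilde\gamma\eta R=pR^{1-a-b}\ln R\to0$. The lower bound tends to $\frac12$, so the method does not converge.

In Case iii, the lower bound is asymptotic to $\frac12R^{-2\eta p}$. At least of order $\epsilon^{-1/(2\eta p)}$ rounds are therefore needed. For $\eta<\frac14$ this contradicts the printed bound, even if logarithmic factors are allowed.
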